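# WHEN DO ADAPTIVE DYNAMICS IN COORDINATION GAMES CONVERGE?

Claude

*Autonomous unpublished manuscript*

This paper sharpens the convergence theorem in Crawford's (1995) model of learning, for monotone summary statistics such as the minimum and the median. With unbounded strategies, under a stability condition on adjustment rates and a smoothness condition on shocks, play converges if and only if the additive shocks have summable variances and the mean strategy converges. With bounded strategies, Crawford's theorem is shown to need a further hypothesis, which is supplied. In a normal specification with bounded strategies and declining standard deviations $\sigma_t$, his variance condition is exact for the median, while for every other order statistic the exact condition is $\sigma_t\log t\to0$. With discrete strategies, normal shocks, and convergent coefficients, the thresholds for lock-in are found at variances of order $1/\log t$.

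KEYWORDS: Coordination, learning, almost sure convergence, order statistics, lock-in.

## 1. INTRODUCTION

A THEORY OF LEARNING can predict which equilibrium a group will settle on only if it implies that the group settles at all. In coordination games this depends on how quickly the differences in players' beliefs disappear. Crawford (1995) proposed a model of those differences to explain the minimum and median experiments of Van Huyck, Battalio, and Beil (1990, 1991). Each player moves toward the last announced value of a summary statistic, with idiosyncratic shocks to both the intercept and the rate of adjustment.

The model's convergence theorem, Crawford's Proposition 2, assumes bounded strategies, mean adjustment rates bounded away from zero, a convergent series of trends, and summable shock variances. Crawford left three questions open. He conjectured that the bounds could be dropped for well-behaved distributions. He observed that the variances of the adjustment rates need not be summable, but found no useful weaker condition. And three of his five estimated specifications violate the variance condition, although play converged in two of those three treatments. The model was developed further by Crawford (1997), Crawford and Broseta (1998), and Broseta (2000), but to my knowledge these questions have not been answered.

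This paper addresses all three. Let $\sigma_t^2$ be the variance of the intercept shock and $m_t$ the mean strategy in the unbounded model. Under the stability and smoothness assumptions of Section 2, unbounded play converges if and only if $\sum\sigma_t^2<\infty$ and $m_t$ converges. The stability assumption admits fictitious play, and it admits adjustment rates whose variance never declines. The condition on $m_t$ has real content, because dispersion itself pushes the summary statistic. This push refutes the conjecture in the minimum game. When it changes direction over time, it also yields a counterexample to Crawford's Proposition 2 as stated.

The criteria are explicit in a normal specification (Assumption 3), with convergent trends, mean adjustment rates bounded away from zero, $\sigma_t$ declining to zero, and rate shocks of order at most $\sigma_t$. Play then converges with probability 1 if the condition in Table I holds, and with probability 0 otherwise.

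**TABLE I.** Necessary and sufficient conditions for convergence under Assumption 3

| Strategies | Median | Any other order statistic |
|---|---|---|
| Unbounded | $\sum\sigma_t^2<\infty$ | $\sum\sigma_t<\infty$ |
| Bounded | $\sum\sigma_t^2<\infty$ | $\sigma_t\log t\to0$ |

The model that Crawford estimated has discrete strategies, normal shocks, and constant coefficients. There I show that any polynomial decline of the variances produces lock-in, and I compute the thresholds on the scale $1/\log t$. The result applies to all five of his constrained estimates.

The closest results outside this model concern linear averaging, for which Kar and Moura (2009) give sufficient conditions for convergence and Chen, Duan, Mei, and Bullo (2019) give necessary and sufficient ones. Popescu and Vaidya (2026) prove convergence with an endogenous linear signal and absolutely summable perturbations. In linear models centered additive shocks cannot move the mean, so the distinction between the columns of Table I does not arise. Byeon, Ha, and Won (2024) study attraction to a selected agent under purely multiplicative noise, and Merlet (2007) proves central limit theorems for stationary sequences of monotone maps. The idea that the speed at which noise declines separates history-dependence from history-independent selection is due to Hajek (1988) for annealing, and to Robles (1998) and Sandholm and Pauzner (1998) for evolutionary games. Here it is worked out for continuous, persistent beliefs.

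Section 2 states the model. Sections 3 and 4 analyze unbounded and bounded strategies, and Section 5 discrete ones. Section 6 applies the results to Crawford's estimates.

## 2. THE MODEL WITH CONTINUOUS STRATEGIES

There are $n\ge2$ players, with strategies $x_t=(x_{1t},\dots,x_{nt})$ and summary statistic $y_t=f(x_t)$. As in Crawford (1995), $f$ is symmetric and $f(a\mathbf 1+bx)=a+bf(x)$ for $b\ge0$. I add that $f$ is nondecreasing, which holds in all of his examples, the convex combinations of order statistics. It follows that

$$\min_i d_i\le f(x+d)-f(x)\le\max_i d_i. \tag{1}$$

Strategies start at $x_{i0}=\alpha_0+\varepsilon_{i0}$ and follow

$$x_{it}=\alpha_t+\beta_ty_{t-1}+(1-\beta_t)x_{i,t-1}+\zeta_{it},\qquad \zeta_{it}=\varepsilon_{it}+\eta_{it}(y_{t-1}-x_{i,t-1}). \tag{2}$$

The pairs $(\varepsilon_{it},\eta_{it})$ are independent across $i$ and $t$ and identically distributed across $i$. They have zero means and finite variances $\sigma_t^2$ and $\sigma_{\eta t}^2$. Set $\eta_{i0}=0$ and $\zeta_{i0}=\varepsilon_{i0}$. Player $i$'s adjustment rate is $b_{it}=\beta_t+\eta_{it}$.

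This is the *unbounded model*. In the *bounded model* each $x_{it}$ is truncated to an interval $[L,H]$, $L<H$, as soon as it is generated. *Play converges* if $y_t$ and all the $x_{it}$ have a common finite limit. Crawford's Proposition 2 asserts that bounded play converges with probability 1 if $0<\underline\beta\le\beta_t\le1$ and the series $\sum\alpha_t$ and $\sum\operatorname{Var}\zeta_{it}$ converge.

**ASSUMPTION 1 (stability):** *$0\le\beta_t\le1$, $\sum\beta_t=\infty$, and one of the following holds:*

*(i) $(n-1)\sigma_{\eta t}^2\le(1-\delta)\beta_t(2-\beta_t)+r_t$ for some $\delta\in(0,1)$ and summable $r_t\ge0$;*

*(ii) $0\le b_{it}\le1$ and $\inf_t\beta_t>0$.*

Case (i) includes Crawford's sufficient condition $\sum\sigma_{\eta t}^2<\infty$. Both cases allow $\sigma_{\eta t}$ to be a positive constant.

**ASSUMPTION 2 (smoothness):** *For some $c>0$ and all $t$, the total variation distance between the laws of $(\varepsilon_{it},\eta_{it})$ and $(\varepsilon_{it}+c\sigma_t,\eta_{it})$ is at most $1-c$.*

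This assumption is used only for necessity. It holds, for example, if $\varepsilon_{it}/\sigma_t$ has a fixed density and is independent of $\eta_{it}$.

**ASSUMPTION 3 (normal specification):** *The pairs $(\varepsilon_{it},\eta_{it})$ are jointly normal, with $\operatorname{Var}(\varepsilon_{it}\mid\eta_{it})\ge c\sigma_t^2>0$ and $\sigma_{\eta t}\le C\sigma_t$ for some constants $c,C>0$. The $\sigma_t$ are nonincreasing for $t\ge1$ and tend to 0, $\sum\alpha_t$ converges, and $0<\underline\beta\le\beta_t\le1$.*

Assumption 3 implies Assumption 1(i), since $\sigma_{\eta t}\to0$. It implies Assumption 2 by conditioning on $\eta_{it}$.

Write $\bar x$ for the average of the coordinates of $x$, and let $h(x)=f(x)-\bar x$. Averaging (2) shows that the mean strategy in the unbounded model is

$$m_t\equiv E\bar x_t=\sum_{s\le t}\alpha_s+R_t,\qquad R_t\equiv\sum_{s<t}\beta_{s+1}Eh(x_s). \tag{3}$$

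This is the mean computed in Crawford's Proposition 5. Let $\mu$ be the expectation of $f$ at $n$ independent standard normal variables. Among order statistics, $\mu$ vanishes only for the median. Below, $C$ denotes a nonrandom constant that does not depend on time and may change from line to line.

## 3. ANALYSIS WITHOUT BOUNDS

The first step is to show that the dynamics contract dispersion, both in a single solution and in the difference between two solutions.

**LEMMA 1:** *Under Assumption 1 there are a seminorm $N$ on $\mathbb R^n$, a number $\delta\in(0,1)$, and summable $r_t\ge0$ with the following properties. $N$ vanishes exactly on constant vectors and is not increased by truncation, and $\sigma_{\eta t}^2\le2\beta_t+r_t$. If $x_t$ and $x_t'$ are generated by (2) from given $x_{t-1}$ and $x_{t-1}'$ with the same shocks, then, with $\rho_t=1-\delta\beta_t+r_t$,*

$$EN(x_t)^2\le\rho_tN(x_{t-1})^2+C\sigma_t^2,\qquad EN(x_t-x_t')^2\le\rho_tN(x_{t-1}-x_{t-1}')^2. \tag{4}$$

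PROOF: Put $d=x_{t-1}-x_{t-1}'$ and $p=f(x_{t-1})-f(x_{t-1}')$. By (1), $\min d_i\le p\le\max d_i$, and

$$x_{it}-x_{it}'=p+(1-b_{it})(d_i-p).$$

The variable $x_{it}$ has the same form, with $d=x_{t-1}$ and $p=y_{t-1}$, plus $\alpha_t+\varepsilon_{it}$.

In case (i) let $N(x)^2=\sum_i(x_i-\bar x)^2=n^{-1}\sum_{i<k}(x_i-x_k)^2$, a multiple of Crawford's Lyapunov function. Since $(p-\bar d)^2\le\max_i(d_i-\bar d)^2\le(1-1/n)N(d)^2$, we have $\sum_i(d_i-p)^2\le nN(d)^2$. Hence

$$EN(x_t-x_t')^2=(1-\beta_t)^2N(d)^2+\Big(1-\frac1n\Big)\sigma_{\eta t}^2\sum_i(d_i-p)^2\le\big[(1-\beta_t)^2+(n-1)\sigma_{\eta t}^2\big]N(d)^2.$$

The bracket is at most $1-\delta\beta_t+r_t$. The first inequality in (4) follows in the same way from

$$E\zeta_{it}^2\le(1+\delta/2)\sigma_{\eta t}^2(d_i-p)^2+C\sigma_t^2,$$

after halving $\delta$ and doubling $r_t$.

In case (ii) let $N(x)=\max x_i-\min x_i$ and $\underline\beta=\inf\beta_t$. Then $N(x_t-x_t')\le\max_i(1-b_{it})N(d)$. Because $P(b_{it}\ge\underline\beta/2)\ge\underline\beta/2$,

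$$E\max_i(1-b_{it})^2\le1-(\underline\beta/2)^{n+1}.$$

The additive shocks increase $N$ by at most $2\max_i|\varepsilon_{it}|$. Now use $(u+v)^2\le(1+\gamma)u^2+(1+1/\gamma)v^2$ with $\gamma$ small. Finally, $\sigma_{\eta t}^2\le Eb_{it}^2\le\beta_t$. *Q.E.D.*

Let $\pi_{st}=\prod_{k=s+1}^t(1-\delta\beta_k)$, and let $v_t=EN(x_t)^2$ in the unbounded model. Summability of $r_t$ gives $\prod_{k=s+1}^t\rho_k\le C\pi_{st}$. Also $\pi_{st}^{1/2}-\pi_{s,t+1}^{1/2}\ge(\delta/2)\beta_{t+1}\pi_{st}^{1/2}$. Therefore

$$v_t\le C\sum_{s\le t}\pi_{st}\sigma_s^2,\qquad \sum_{t\ge s}\beta_{t+1}\pi_{st}^{1/2}\le2/\delta. \tag{5}$$

I next correct the average strategy for all the drift that the current state is expected to cause. This is the martingale approximation of Gordin (1969); Sethuraman and Varadhan (2005) give a version for nonstationary chains.

**LEMMA 2:** *Under Assumption 1, the limit $G_t(x)=\lim_{T\to\infty}\big(E[\bar x_T\mid x_t=x]-m_T\big)$ exists in the unbounded model, and*

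$$|G_t(x)-G_t(x')|\le C|x-x'|,\qquad |G_t(x)-\bar x+m_t|\le C\big(N(x)+v_t^{1/2}\big). \tag{6}$$

*Moreover $E[G_t(x_t)\mid x_{t-1}=x]=G_{t-1}(x)$ and $G_t(x+a\mathbf1)=G_t(x)+a$. If all $b_{it}\in[0,1]$, then $G_t$ is nondecreasing.*

PROOF: By (2) and (3),

$$E[\bar x_T\mid x_t=x]-m_T=\bar x-m_t+\sum_{s=t}^{T-1}\beta_{s+1}\big(E[h(x_s)\mid x_t=x]-Eh(x_s)\big).$$

By (1), $|h(x)-h(x')|\le N(x-x')$. So, by (4), replacing $x$ with $x'$ changes the $s$th summand by at most $C\beta_{s+1}\pi_{ts}^{1/2}N(x-x')$. The summand has mean zero when $x'$ is distributed as $x_t$. It is therefore bounded in absolute value by $C\beta_{s+1}\pi_{ts}^{1/2}(N(x)+v_t^{1/2})$.

Now (5) gives convergence and (6). The conditional expectation formula follows from the Markov property and dominated convergence. The last two claims hold because the update (2) commutes with adding constants, and is monotone when $b_{it}\in[0,1]$. *Q.E.D.*

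**PROPOSITION 1:** *Under Assumption 1, if $\sum\sigma_t^2<\infty$, then in the unbounded model $y_t-m_t$ and the $x_{it}-m_t$ converge to a common finite limit, with probability 1 and in mean square.*

PROOF: Since $\pi_{st}\to0$ for each $s$, (5) gives $v_t\to0$ and $\sum\beta_{t+1}v_t<\infty$. The theorem of Robbins and Siegmund (1971) implies that a nonnegative adapted process with $E_{t-1}V_t\le(1+r_t)V_{t-1}+r_t'$, where $r_t,r_t'\ge0$ are summable, converges almost surely. By (4) it applies to $N(x_t)^2$, and the limit is 0 by Fatou's lemma. Also

$$\sum_{t\ge1}E\zeta_{it}^2\le\sum_{t\ge1}\big[2\sigma_t^2+C(\beta_t+r_t)v_{t-1}\big]<\infty.$$

By Lemma 2, $G_t(x_t)$ is a martingale. Since $x_t-\zeta_t$ is determined by $x_{t-1}$, the Lipschitz bound in (6) shows that its increment has variance at most $CE|\zeta_t|^2$. It therefore converges almost surely and in mean square. By (6) it differs from $y_t-m_t$ and from each $x_{it}-m_t$ by at most $C(N(x_t)+v_t^{1/2})$. *Q.E.D.*

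**PROPOSITION 2:** *Consider the unbounded model under Assumptions 1 and 2. If $\sum\sigma_t^2<\infty$ and $m_t$ has a finite limit, then play converges with probability 1 and in mean square. If either condition fails, the probability that $y_t$ has a finite limit is 0.*

PROOF: Proposition 1 settles the case $\sum\sigma_t^2<\infty$, so suppose $\sum\sigma_t^2=\infty$. I extract a fair coin from each period's shocks, in the manner of Mineka (1973).

Let $\nu$ be the common part of the two laws in Assumption 2, and $\nu'$ its translate by $(-c\sigma_t,0)$. Both have mass at least $c$ and lie below the law of $(\varepsilon_{it},\eta_{it})$. Thus the joint law of the $n$ pairs dominates $\frac12(\nu^{\otimes n}+\nu'^{\otimes n})$. The shocks can therefore be generated, independently across periods, as

$$\varepsilon_{it}=\varepsilon_{it}'+\tfrac c2\sigma_tI_tS_t.$$

Here $I_t\in\{0,1\}$, $P(I_t=1)\ge c^n$, and the $S_t$ are fair signs independent of $(\varepsilon',\eta,I)$. A shock common to all players shifts the entire later path. Hence $y_t=y_t'+\frac c2\sum_{s\le t}\sigma_sI_sS_s$, where $y'$ does not depend on the signs.

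Almost surely $\sum\sigma_t^2I_t=\infty$, since the terms are independent and $\sum E\min\{1,\sigma_t^2I_t\}=\infty$. Condition on $(\varepsilon',\eta,I)$. Convergence of $y_t$ is then a tail event of the signs, so it has probability 0 or 1. If it had probability 1, the same would be true with all signs reversed. Subtracting, $\sum\sigma_sI_sS_s$ would converge almost surely, contrary to the three-series theorem. *Q.E.D.*

It remains to express the convergence of $R_t$ in terms of the parameters. Divide the periods $0,1,\dots$ into consecutive blocks $B_1,B_2,\dots$, ending each block as soon as $\sum_{t\in B_k}\beta_{t+1}\ge1$. For a sequence $\omega$ let $\|\omega\|_k=(\sum_{t\in B_k}\omega_t^2)^{1/2}$, and put

$$\Theta=\sum_k\|\sigma\|_k.$$

Finiteness of $\Theta$ implies $\sum\sigma_t^2<\infty$. If $\inf\beta_t>0$, the blocks have bounded length, and $\Theta<\infty$ is equivalent to $\sum\sigma_t<\infty$.

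**PROPOSITION 3:** *Suppose that Assumption 1 holds and $\sum\sigma_t^2<\infty$.*

*(a) If $\Theta<\infty$, then $R_t$ converges.*

*(b) If $f(-x)=-f(x)$ and $(-\varepsilon_{it},\eta_{it})$ is distributed as $(\varepsilon_{it},\eta_{it})$, then $R_t\equiv0$.*

*(c) Let the $\varepsilon_{it}$ be normal and $\sum\sigma_{\eta t}^2<\infty$. If $\mu=0$, then $R_t$ converges. If $\mu\ne0$ and $\Theta=\infty$, then $R_t$ is the sum of a convergent sequence and an unbounded monotone one.*

*(d) If the $\varepsilon_{it}$ are normal and independent of the $\eta_{it}$, $f$ is the minimum, and $\Theta=\infty$, then $R_t\to-\infty$.*

PROOF: If $s\in B_l$, $t\in B_k$, and $s\le t$, then $\pi_{st}\le e^{-\delta(k-l-1)}$. The $\beta_{t+1}$ sum to at most 2 over each block. Thus, for any $\omega$,

$$\sum_t\beta_{t+1}\Big(\sum_{s\le t}\pi_{st}\omega_s^2\Big)^{1/2}\le C\sum_k\|\omega\|_k. \tag{7}$$

Since $|Eh(x_t)|\le v_t^{1/2}$, (5) and (7) prove (a). In (b), the vector $x_t-\mathbf1\sum_{s\le t}\alpha_s$ is distributed as its negative and $h$ is odd, so $Eh(x_t)=0$.

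For the remaining parts let $q_{st}=\prod_{k=s+1}^t(1-\beta_k)$, and define

$$z_t=\sum_{s\le t}q_{st}\zeta_s,\qquad z_t^\circ=\sum_{s\le t}q_{st}\varepsilon_s,\qquad \tau_t^2=\sum_{s\le t}q_{st}^2\sigma_s^2.$$

As in Crawford's Proposition 1, $x_t-z_t$ is a constant vector, so $Eh(x_t)=Ef(z_t)$. Normality gives $Ef(z_t^\circ)=\mu\tau_t$.

For $s\in B_k$, the sum of $\beta_{t+1}q_{st}=q_{st}-q_{s,t+1}$ over $t\ge s$ in $B_k\cup B_{k+1}$ is at least $1-e^{-1}$. Minkowski's inequality then gives $\sum_{t\in B_k\cup B_{k+1}}\beta_{t+1}\tau_t\ge(1-e^{-1})\|\sigma\|_k$. Hence

$$\Theta=\infty\quad\text{implies}\quad\sum_t\beta_{t+1}\tau_t=\infty. \tag{8}$$

In (c), orthogonality of martingale increments gives $E|z_t-z_t^\circ|^2\le C\sum_{1\le s\le t}\pi_{st}\sigma_{\eta s}^2v_{s-1}$. By (1), (7), and the Cauchy–Schwarz inequality,

$$\sum_t\beta_{t+1}|Ef(z_t)-\mu\tau_t|\le C\Big(\sum_s\sigma_{\eta s}^2\Big)^{1/2}\Big(\sum_k\max_{t\in B_k}v_t\Big)^{1/2}.$$

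This is finite, because $\max_{t\in B_k}v_t\le C\sum_{l\le k}e^{-\delta(k-l)}\|\sigma\|_l^2$. Thus $R_t-\mu\sum_{s<t}\beta_{s+1}\tau_s$ converges, and (8) completes (c).

In (d), let $Z^k=\sum_{s\le k}q_{st}\zeta_s+\sum_{k<s\le t}q_{st}\varepsilon_s$, so that $Z^0=z_t^\circ$ and $Z^t=z_t$. Condition on all the $\varepsilon$'s and on the history before period $k$. This determines $Z^{k-1}$, while $Z^k-Z^{k-1}$ has conditional mean zero. The minimum is concave, so $Ef(Z^k)\le Ef(Z^{k-1})$. Therefore $Ef(z_t)\le\mu\tau_t$ with $\mu<0$, and (8) applies. *Q.E.D.*

**COROLLARY:** *Suppose that Assumption 1 holds, $\sum\alpha_t$ converges, and the $\varepsilon_{it}$ are normal and independent of the $\eta_{it}$. Then unbounded play converges with probability 1 in the median game if and only if $\sum\sigma_t^2<\infty$, and in the minimum game if and only if $\Theta<\infty$.*

The Corollary follows from Proposition 2 and parts (a), (b), and (d) of Proposition 3. It requires no decline in $\sigma_{\eta t}$ beyond Assumption 1.

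Suppose, for example, that $\sigma_t^2$ is of order $t^{-\lambda}$ and $\beta_t$ is of order $t^{-\phi}$, with $0\le\phi\le1$. A block starting at $t$ has length of order $t^\phi$, so $\Theta$ is comparable to $\sum t^{-(\lambda+\phi)/2}$. The condition is then $\lambda>1$ for the median and $\lambda>2-\phi$ for the minimum. In particular, Crawford's conjecture fails in the minimum game with constant $\beta_t$, $\eta_{it}\equiv0$, and $1<\lambda\le2$. The players come to agree, but their common effort falls without limit.

## 4. ANALYSIS WITH BOUNDS

In this section $x_t$ is the bounded process, while $m_t$ and $G_t$ still refer to the unbounded one. A bound can stop a drift that keeps one direction, but it cannot stop a drift that keeps reversing. Define

$$m^\uparrow=\limsup_{s\to\infty}\,\sup_{t\ge s}(m_t-m_s),\qquad m^\downarrow=\limsup_{s\to\infty}\,\sup_{t\ge s}(m_s-m_t).$$

**PROPOSITION 4:** *Consider the bounded model under Assumption 1, with $\sum\sigma_t^2<\infty$.*

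*(a) If $m^\uparrow=0$ or $m^\downarrow=0$, then play converges with probability 1. Unless $m_t$ has a finite limit, the limit of play is $L$ or $H$.*

*(b) If $m^\uparrow>0$, $m^\downarrow>0$, and all $b_{it}\in[0,1]$, then play converges with probability 0.*

PROOF: Let $x_t^*$ be the period-$t$ vector before truncation, and $J_t=G_t(x_t)-G_t(x_t^*)$. Truncation does not increase $N$, so the proof of Proposition 1 still applies. It shows that, almost surely, $N(x_t)\to0$, $\zeta_t\to0$, and the martingale $G_t(x_t)-\sum_{1\le s\le t}J_s$ converges. By (6),

$$\bar x_t-m_t-\sum_{1\le s\le t}J_s\quad\text{converges almost surely.} \tag{9}$$

Note that $J_t=0$ unless some $x_{it}$ equals $L$ or $H$.

(a) Suppose $m^\uparrow=0$; the other case is symmetric. Since $\alpha_t=m_t-m_{t-1}+o(1)$, we have $\limsup\alpha_t\le0$. Hence $\limsup(\bar x_t-\bar x_{t-1})\le0$.

If $\bar x_t$ does not converge, there are $L<a<a'<H$ and arbitrarily late $s<t$ such that $\bar x_s\le a$, $\bar x_t\ge a'$, and $a<\bar x_k<a'$ for $s<k<t$. For large $s$, $J_k=0$ in these intermediate periods. By (9), $m_{t-1}-m_s\ge a'-a-o(1)$, which is a contradiction. Finally, if the limit of play is interior, then eventually $J_t=0$, and (9) shows that $m_t$ converges.

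(b) Here $G_t$ is nondecreasing. If play converges to a point below $H$, then eventually $J_t\ge0$, and (9) gives $m^\uparrow=0$. If it converges to a point above $L$, then $m^\downarrow=0$ in the same way. *Q.E.D.*

**EXAMPLE:** Let $f$ be the median of $n=3$ strategies, with $\alpha_0\in[L,H]$ and with $\alpha_t=0$, $\beta_t=1$, and $\eta_{it}=0$ for $t\ge1$. Let $\varepsilon_{it}=\omega_t\xi_{it}/(t+1)$, where $\xi_{it}$ equals 2 with probability $1/3$ and $-1$ otherwise. The nonrandom sign $\omega_t$ is reversed whenever the sum of $1/(t+1)$ since the last reversal reaches 1.

All the hypotheses of Crawford's Proposition 2 hold. But the median of three such $\xi$'s equals 2 with probability $7/27$, so its mean is $-2/9$. Thus $m^\uparrow$ and $m^\downarrow$ are both at least $2/9$, and play converges with probability 0.

Crawford's argument is aimed at showing that the players' differences vanish, and they do. The gap is in its last step, which rules out oscillation by summing the $\alpha_t$ and $\zeta_{it}$ without controlling the sum of the terms $\beta_t(y_{t-1}-x_{i,t-1})$. When $\sum\alpha_t$ converges, Proposition 4 restores his conclusion in every case of Proposition 3. It also does so for the minimum with any shock distributions, because then $h\le0$.

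Proposition 4 retains summable variances. The next result shows that a drift toward a bound makes this condition far stronger than necessary.

**PROPOSITION 5:** *Under Assumption 3, play converges with probability 1 if the relevant condition below holds, and with probability 0 otherwise:*

*(a) for $\mu=0$, with or without bounds, $\sum\sigma_t^2<\infty$;*

*(b) for $\mu\neq0$ without bounds, $\sum\sigma_t<\infty$;*

*(c) for $\mu\ne0$ with bounds, $\sigma_t\log t\to0$.*

*If the condition in (c) holds and $\sum\sigma_t=\infty$, the limit is $L$ when $\mu<0$ and $H$ when $\mu>0$.*

PROOF: Here $\sum\sigma_t^2<\infty$ implies $\sum\sigma_{\eta t}^2<\infty$. So Propositions 2 and 3 give the unbounded cases, and Propositions 3 and 4 give sufficiency in the bounded case of (a). The rest of the proof concerns the bounded model.

*Step 1: Convergence has probability 0 unless $\sigma_t\log t\to0$.* Suppose that $\sigma_T\ge\gamma/\log T$ for some $\gamma>0$ along a sequence $T\to\infty$. Call period $t$ *upward* if $\varepsilon_{it}\ge\sigma_t$ and $b_{it}\in[0,1]$ for all $i$. By conditioning on $-\sigma_{\eta t}\le\eta_{it}\le0$, one sees that for large $t$ this has probability at least some fixed $p\in(0,1)$.

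Cut $(T/2,T]$ into windows of length $Q=\lfloor\log T/(2\log(1/p))\rfloor$. Each window is entirely upward with probability at least $T^{-1/2}$, independently of the others. So some window is entirely upward with probability tending to 1, and almost surely this happens for infinitely many $T$.

Over such a window $\min_ix_{it}$ rises by at least $Q\gamma/\log T-o(1)$, unless truncation at $H$ occurs. This amount is bounded away from zero, which excludes any limit below $H$. Downward windows exclude any limit above $L$.

*Step 2: A comparison.* Assume from now on that $\sigma_t\log t\to0$. By the Borel–Cantelli lemma, almost surely

$$\max_i(|\varepsilon_{it}|+|\eta_{it}|)=O\big(\sigma_t\sqrt{\log t}\big)=o\big(1/\sqrt{\log t}\big).$$

The range $D_t$ of $x_t$ satisfies $D_t\le(1-\underline\beta+2\max_i|\eta_{it}|)D_{t-1}+2\max_i|\varepsilon_{it}|$. Hence $D_t=o(1/\sqrt{\log t})$, and

$$e_t\equiv\max_i|\eta_{it}(y_{t-1}-x_{i,t-1})|=o(\sigma_t).$$

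Let $x_t^\circ$ be the unbounded process with the same $\varepsilon$'s and with $\eta\equiv0$. Its range also tends to zero, almost surely and in mean square. Let $M_t$ be its martingale from Lemma 2. By (3) and (6),

$$\bar x_t^\circ=M_t+\sum_{k\le t}\alpha_k+\mu\sum_{k<t}\beta_{k+1}\tau_k+o(1).$$

The update without $\eta$ is monotone and commutes with adding constants. So $\max_i(x_{ik}-x_{ik}^\circ)$ rises by at most $e_k$ in any period without truncation at $L$. If there is no such truncation in $(s,t]$, then

$$\bar x_t-\bar x_s\le M_t-M_s+\mu\sum_{k=s}^{t-1}\beta_{k+1}\tau_k+\sum_{k=s+1}^te_k+o(1). \tag{10}$$

If there is no truncation at $H$ in $(s,t]$, the reverse inequality holds with $-e_k$ in place of $e_k$. In both cases the $o(1)$ term vanishes almost surely as $s\to\infty$, uniformly in $t\ge s$.

*Step 3: Sufficiency in (c).* By reflection, take $\mu<0$, and put $\kappa=|\mu|\underline\beta/2$. Since $\tau_k\ge\sigma_k\ge\sigma_{k+1}$, the drift term in (10) is at most $-2\kappa\sum_{k=s+1}^t\sigma_k$.

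An $A$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{w(F-EF)}\le e^{w^2A^2/2}$ (Boucheron, Lugosi, and Massart (2013, Theorem 5.5)). By (6), therefore, $E_{k-1}e^{w(M_k-M_{k-1})}\le e^{C_0w^2\sigma_k^2}$ for some $C_0$. Take $w=\kappa/(C_0\sigma_s)$. Then $\exp\{w(M_t-M_s-\kappa\sum_{k=s+1}^t\sigma_k)\}$ is a supermartingale for $t\ge s$, and the maximal inequality gives

$$P\Big(\sup_{t\ge s}\Big[M_t-M_s-\kappa\sum_{k=s+1}^t\sigma_k\Big]>\gamma\Big)\le e^{-\kappa\gamma/(C_0\sigma_s)}.$$

This is summable in $s$ for every $\gamma>0$, so the supremum tends to zero almost surely. Thus, for large $s$ and absent truncation at $L$ in $(s,t]$,

$$\bar x_t-\bar x_s\le-\frac\kappa2\sum_{k=s+1}^t\sigma_k+o(1). \tag{11}$$

Fix $L<a<a'$. Since $D_t\to0$, no truncation at $L$ occurs in a late period with $\bar x_k>a$. So (11) allows only finitely many upcrossings of $[a,a']$, and play converges. If $\sum\sigma_t=\infty$, then (11) also excludes a limit above $L$.

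*Step 4: Necessity in (a).* Let $\mu=0$ and $\sum\sigma_t^2=\infty$. Let $F$ be the event that play converges to a point below $H$. Fix $\gamma>0$, let $t=t(s)$ be the first period with $\sum_{k=s+1}^t\sigma_k^2\ge\gamma^2$, and put $Y_s=(M_t-M_s)^+$. For large $s$ this sum is at most $2\gamma^2$, so $EY_s^2\le C\gamma^2$. The constants in this step do not depend on $\gamma$.

By (4) and $\beta_k\ge\underline\beta$, we have $\sum_{k=s}^{t-1}EN(x_k)^2\le C\gamma^2+o(1)$. The Cauchy–Schwarz inequality and $\sigma_{\eta k}\le C\sigma_k$ then give $E\sum_{k=s+1}^te_k\le C\gamma^2+o(1)$. On $F$, the reverse of (10) gives $Y_s\le\sum_{k=s+1}^te_k+o(1)$. Since the $Y_s$ are uniformly integrable,

$$\limsup_sE[Y_s1_F]\le C\gamma^2.$$

For a lower bound, let $Z=\sum_{k=s+1}^t\bar\varepsilon_k$. It is normal with variance at least $\gamma^2/n$. It is independent of the history $\mathcal F_s$ and of the deviations $\varepsilon_{ik}-\bar\varepsilon_k$. By the translation property in Lemma 2, these determine $M_t-M_s-Z$, which has mean zero given $\mathcal F_s$. Jensen's inequality yields

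$$E[Y_s\mid\mathcal F_s]\ge EZ^+\ge\gamma/\sqrt{2\pi n}.$$

Because $P(F\mid\mathcal F_s)\to1_F$ in mean square, $\liminf_sE[Y_s1_F]\ge\gamma P(F)/\sqrt{2\pi n}$. Hence $P(F)\le C\gamma$ for every $\gamma>0$, so $P(F)=0$. Limits above $L$ are excluded symmetrically. *Q.E.D.*

## 5. DISCRETE STRATEGIES

In Crawford's ordered probit model the $x_{it}$ are unbounded latent beliefs that follow (2). Each player chooses the nearest strategy in $\{1,\dots,K\}$, where $K\ge2$, and $y_t$ is the $j$th smallest choice. Equivalently, $y_t$ is the rounded value of $x_{(j)t}$, the $j$th smallest belief. Say that the process *locks in at $k$* if $y_t=k$ for all large $t$.

**ASSUMPTION 4:** *The pairs $(\varepsilon_{it},\eta_{it})$ are jointly normal with covariance matrix $\Sigma_t$, and $\operatorname{Var}(\varepsilon_{it}\mid\eta_{it})>0$. Further, $\alpha_t\to\alpha$, $\beta_t\to\beta\in(0,1]$, and $\Sigma_t\log t\to\Sigma$ for some finite matrix $\Sigma$, possibly zero.*

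Lock-in depends on how far a group of players' beliefs can stray together from a constant announcement. For a sequence $g=(g_0,g_1,\dots)$ in $\mathbb R^2$, write $\|g\|^2=\sum|g_k|^2$ and $(g_k',g_k'')=(2\Sigma)^{1/2}g_k$. Define

$$\Psi(g)=\sum_{k\ge0}(\alpha+g_k')\prod_{l<k}(1-\beta-g_l''),$$

$$\ell^-=\inf_{\|g\|^2\le1/j}\Psi(g),\qquad \ell^+=\sup_{\|g\|^2\le1/(n+1-j)}\Psi(g). \tag{12}$$

Convergence of the series is shown below. With $\theta=\alpha/\beta=\Psi(0)$, we have $\ell^-\le\theta\le\ell^+$.

Let $u_{i0}=0$ and $u_{it}=(1-b_{it})u_{i,t-1}+\alpha_t+\varepsilon_{it}$. This is the recursion that $x_{it}-k$ follows while the announcement stays at $k$. The next lemma identifies its extreme values by a cluster-set argument of the kind introduced by Strassen (1964).

**LEMMA 3:** *Under Assumption 4 there are constants $C$ and $\rho<1$ such that, with probability 1,*

$$\prod_{l=s+1}^t|1-b_{il}|\le C\rho^{t-s}\quad\text{for all }i,\text{ all large }s,\text{ and all }t\ge s. \tag{13}$$

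*Moreover, with probability 1, $\limsup|u_{it}|\le C$, $\liminf u_{(j)t}=\ell^-$, and $\limsup u_{(j)t}=\ell^+$.*

PROOF: Write $(\varepsilon_{it},\eta_{it})=\Sigma_t^{1/2}\xi_{it}$, with $\xi_{it}$ standard normal in $\mathbb R^2$. For fixed $Q$ let

$$g^t=\big(\xi_{i,t-k}/\sqrt{2\log t}\,\big)_{i\le n,\ 0\le k<Q}.$$

Almost surely this sequence is bounded and its limit points form the closed unit ball of $\mathbb R^{2nQ}$. Indeed, $P(|g^t|^2>1+\gamma)=t^{-1-\gamma+o(1)}$ is summable. Conversely, any small ball strictly inside the unit ball has probability at least $1/t$ for large $t$, and these events are independent along multiples of $Q$.

We have $(\varepsilon_{i,t-k},\eta_{i,t-k})=(2\Sigma)^{1/2}g_{ik}^t+o(1)$. Let $A$ be the operator norm of $(2\Sigma)^{1/2}$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$\limsup_t\prod_{k<Q}|1-b_{i,t-k}|\le\big(1-\beta+A/\sqrt Q\big)^Q.$$

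The right side is below 1 for large $Q$. Together with the case $Q=1$, this proves (13). Since $\limsup|\varepsilon_{it}|\le A$, it also proves $\limsup|u_{it}|\le C$.

The same product bound holds in $\Psi(g)$, uniformly for $\|g\|\le1$. So the series converges, and the sum $\Psi_Q$ of its first $Q$ terms is within $C\rho^Q$ of $\Psi$ on that ball. Iterating the recursion for $u$ gives $\limsup_t|u_{it}-\Psi_Q(g_i^t)|\le C\rho^Q$.

The $j$th smallest of $\Psi_Q(g_1),\dots,\Psi_Q(g_n)$ is at least $v$ exactly when $n+1-j$ of them are. If $\sum_i\|g_i\|^2\le1$, one of those players has $\|g_i\|^2\le1/(n+1-j)$. Conversely, any such vector can be given to $n+1-j$ players at once. So the maximum of this order statistic over the unit ball is the maximum of $\Psi_Q$ subject to $\|g\|^2\le1/(n+1-j)$. Letting $Q\to\infty$ gives $\ell^+$. The same argument with $j$ players gives $\ell^-$. *Q.E.D.*

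**PROPOSITION 6:** *Consider the discrete model under Assumption 4.*

*(a) If $\ell^+<1/2$ or $\ell^->-1/2$, the process locks in with probability 1.*

*(b) If $\ell^-<-1/2$, lock-in at any $k>1$ has probability 0. If $\ell^+>1/2$, lock-in at any $k<K$ has probability 0.*

*(c) If $\ell^+<1/2$ and $\ell^->-1/2$, lock-in at each $k$ has positive probability.*

*(d) If $\Sigma=0$, then with probability 1 the process locks in at some $k$, and every $x_{it}$ converges to $k+\theta$.*

PROOF: Let $d_{it}=x_{it}-y_t-u_{it}$. Then $d_{it}=(1-b_{it})d_{i,t-1}+y_{t-1}-y_t$. By Lemma 3, $|d_{it}|$ and $|x_{it}-y_t|$ are eventually bounded by a nonrandom constant. If $y_s=\dots=y_{t-1}=k$, then

$$x_{it}-k-u_{it}=d_{is}\prod_{l=s+1}^t(1-b_{il}). \tag{14}$$

By (13) and (14), lock-in at $k$ implies $x_{it}-k-u_{it}\to0$. The lower and upper limits of $x_{(j)t}$ are then $k+\ell^-$ and $k+\ell^+$. This proves (b).

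For (a), suppose $\ell^+<1/2$; the other case is symmetric. The proof combines three facts.

First, by (13), (14), and Lemma 3, there is a nonrandom $Q$ such that, for large $s$, $y_s=\dots=y_{t-1}=k$ and $t-s\ge Q$ imply $x_{(j)t}<k+1/2$. So a late run of length $Q$ cannot end in a rise.

Second, call period $t$ *quiet* if all $|\varepsilon_{it}|$ and $|\eta_{it}|$ are at most $\gamma$. If $y_{t-1}=k<K$, at least $j$ players have $x_{i,t-1}-k\le1/2$. In a late quiet period each of them has

$$x_{it}-k\le\tfrac12(1-\beta)+\alpha+C\gamma+o(1)=\tfrac12-\beta\big(\tfrac12-\theta\big)+C\gamma+o(1).$$

Since $\theta\le\ell^+<1/2$, we can fix $\gamma>0$ so that $y_t$ never rises in a late quiet period.

Third, the event that periods $s+1,\dots,s+Q$ are all quiet is independent of the history through $s$, and its probability tends to 1. Apply the conditional Borel–Cantelli lemma along each residue class modulo $Q$. Almost surely, any value that $y_s$ takes infinitely often is infinitely often followed by $Q$ quiet periods.

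Now let $k=\liminf y_t$. By the third fact, choose a late $s$, followed by $Q$ quiet periods, with $y_s=k$ and $y_t\ge k$ for all $t\ge s$. By the second fact $y_t=k$ through period $s+Q$. By the first, $y_t=k$ from then on.

For (c), Lemma 3 provides $\gamma>0$ and a nonrandom $T$ such that the following event has positive probability: for all $i$ and $t\ge T$,

$$|u_{(j)t}|<\tfrac12-\gamma\quad\text{and}\quad\prod_{l=T+1}^t|1-b_{il}|\le C.$$

This event depends only on $u_T$ and the later shocks. By Fubini's theorem it still has positive probability when $u_T$ is replaced by some fixed vector $u^*$. Independently of the later shocks, the event $\max_i|x_{iT}-k-u_i^*|<\gamma/C$ has positive probability, since $x_T$ is conditionally normal and nondegenerate. On the intersection, induction with (14) gives $y_t=k$ for all $t\ge T$.

For (d), $\Sigma=0$ gives $\ell^-=\ell^+=\theta$, so one of the inequalities in (a) holds. Lemma 3 with $j=1$ and $j=n$ gives $u_{it}\to\theta$, and (14) completes the proof. *Q.E.D.*

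When $\alpha=0$, part (d) delivers the full conclusion of Crawford's theorem with variances that are merely $o(1/\log t)$.

The thresholds have a closed form when $\sigma_t^2\log t\to\Lambda$ and $\sigma_{\eta t}^2\log t\to0$. Then $\Psi$ is affine, and the Cauchy–Schwarz inequality gives

$$\ell^-=\theta-\sqrt{\frac{2\Lambda}{j\beta(2-\beta)}},\qquad \ell^+=\theta+\sqrt{\frac{2\Lambda}{(n+1-j)\beta(2-\beta)}}.$$

Take $\alpha=0$ and $j\le(n+1)/2$, and put $\Lambda_0=\beta(2-\beta)/8$. There are three regimes.

- If $\Lambda<j\Lambda_0$, lock-in is certain and every equilibrium has positive probability.
- If $j\Lambda_0<\Lambda<(n+1-j)\Lambda_0$, the process locks in at the lowest effort with probability 1.
- If $\Lambda>(n+1-j)\Lambda_0$, the process locks in with probability 0.

The middle regime selects the same equilibrium as the small-noise ergodic analysis discussed by Crawford (1995, Section 3) and Robles (1997). It is empty for the median and widest for the minimum.

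## 6. LIMITING OUTCOMES IN THE ESTIMATED MODELS

Crawford's constrained estimates have $K=7$, constant $\alpha$ and $\beta$, and $\Sigma_t=t^{-\lambda}\Sigma_1$ for $t\ge1$. His variance condition requires $\lambda>1$ and his trend condition requires $\alpha=0$. Proposition 6 applies for every $\lambda>0$ and every $\alpha$, with $\ell^-=\ell^+=\theta$. Table II gives its implications at his point estimates.

**TABLE II.** Lock-in at Crawford's constrained point estimates

| Treatment | $\lambda$ | $\theta$ | Crawford's conditions | Almost sure lock-in at |
|---|---|---|---|---|
| Median Γ | 0.86 | 0 | Fail | A random effort, all seven possible |
| Median Ω | 3.27 | 0 | Hold | A random effort, all seven possible |
| Median Φ | 1.52 | 0 | Hold | A random effort, all seven possible |
| Minimum A | 0.39 | −1.08 | Fail | Effort 1 |
| Random pairing C | 0.05 | 2.24 | Fail | Effort 7 |

In each case part (d) shows that all players eventually choose the same effort. The convergence observed in treatments Γ and A is thus what the estimated model predicts.

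These statements extrapolate the estimates to an infinite horizon. The last row deserves particular caution. It follows Crawford in treating random pairing as an order-statistic game, and its estimate of $\lambda$ is not significantly positive.

## 7. CONCLUSION

Agreement among the players does not by itself make play converge, because their remaining disagreement moves the point on which they agree. Without bounds, this drift can make summable variances insufficient. With bounds or a grid of strategies, play can converge under a much slower decline of uncertainty than summability requires.

Some cases remain open. I have assumed a monotone summary statistic, and Assumption 1 is not claimed to be the weakest possible restriction on adjustment rates. The necessity half of Proposition 4 requires those rates to lie in $[0,1]$. Proposition 6 does not fully classify the boundary cases $\ell^+=1/2$ and $\ell^-=-1/2$. It would also be useful to extend the criteria to Broseta's (2000) specification, in which the variances respond to past shocks.
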